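\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\Imb}{Imb}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}

\title{Minimax Synthetic Control for Metric Space-Valued Outcomes\\ without a Hilbert Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic control methods are now applied to distributions, functions and matrices. Okano and Kurisu (2026) bound their error when the outcome space embeds isometrically in a Hilbert space. Under a latent factor model with $N$ units and $T_0$ pre-treatment periods, their bound multiplies the Euclidean norm of the weights by as much as $\sqrt N$. We replace the Hilbert space by an arbitrary separable Banach space and determine the optimal multiplier, with no condition on the strength of the factors. It is given by the Rademacher averages of the space at a critical sample size. For the $p$-Wasserstein distance with $1\le p\le2$, it has order $N^{1/p-1/2}+N^{1/2}(NT_0)^{-(p-1)/(3p-2)}$. We construct an estimator that attains this multiplier and prove a matching lower bound in every separable Banach space. We also show that in $L^p$ with $1<p<2$, all weights computed from pre-treatment data alone lose a power of $N$ in short panels.
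\end{abstract}

\section{Introduction}

The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie et al.\ (2010) predicts the untreated outcome of a treated unit by a weighted average of control units. Ben-Michael et al.\ (2021) allow negative weights and bound the error by the pre-treatment fit and the size of the weights. Hirshberg (2021) analyzes the SCM as a regression with errors in variables, and Sun et al.\ (2023) treat several outcomes at once. For scalar factor models, Agarwal et al.\ (2020) and Yan and Wainwright (2024) give error bounds under signal strength conditions, while Zhu (2019) studies what can be learned when factors may be weak.

Outcomes in metric spaces have been considered more recently. Gunsilius (2023) treats distributions, and Kurisu et al.\ (2025, 2026) treat geodesic spaces. The bounds in the last of these papers concern either a fixed number of controls or weights whose accuracy is taken as an input. The work closest to ours is Okano and Kurisu (2026), who introduce the functional synthetic control (FSC) method. Their two main theorems give finite-sample bounds for any weights computed from pre-treatment data, under an autoregressive model and under a latent factor model. In the factor model, the bound contains a term of order $\sigma\|\gamma\|_1$, where $\sigma$ is the noise level and $\gamma$ is the weight vector. For their augmented estimator this term becomes $\sigma\sqrt{n}\|\gamma\|_2$, where $n=N-1$ is the number of controls.

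These theorems leave two questions open. First, they require an isometric embedding in a Hilbert space. This excludes the $p$-Wasserstein distance for $p\ne2$, the uniform distance between curves, and the spectral distance between matrices. Second, they come without lower bounds, so they do not tell us whether the multiplier $\sqrt n$ is needed.

In this paper, we answer both questions. Let the outcomes be embedded in a separable Banach space, and let $\theta_k$ be the largest root mean square norm of an average of $k$ vectors from its unit ball with random signs. Define
\begin{equation}\label{eq:Lambda}
k_*=\max\{k\le n: k\le nT_0\theta_k^2\},\qquad \Lambda=\sqrt n\,\theta_{k_*}.
\end{equation}
We prove that $\sqrt n$ can be replaced by $\Lambda$ (Theorem \ref{thm:main}) and that no estimator can do better in order (Theorem \ref{thm:lower}). The constants do not depend on the space. One always has $\Lambda\le\sqrt n$, and $\Lambda=o(\sqrt n)$ exactly when $\theta_k\to0$. In the autoregressive model, the optimal multiplier is $\sqrt n\,\theta_n$.

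In a Hilbert space, $\Lambda\asymp(1+n/T_0)^{1/4}$. This exponent corresponds to a known threshold for subspace estimation from unbalanced matrices (Cai et al., 2021; Zhang et al., 2022). The general case differs in two respects. There is no Gram matrix, so spectral methods are unavailable. We instead use one set of periods as instruments for another, an idea found in Holtz-Eakin et al.\ (1988) and Imbens et al.\ (2021). Moreover, the class of estimators studied by Okano and Kurisu (2026) is too small: optimal weights may have to depend on the post-treatment outcomes of the controls (Proposition \ref{prp:gap}). We therefore replace the norm, in each period, by a maximum over a finite set of functionals chosen from the data. The key geometric fact is that $e^{k}$ functionals detect no more noise than a sum of $k$ vectors can produce (Lemma \ref{lem:few}).

Section \ref{sec:setup} gives the setting and examples, Section \ref{sec:method} defines the estimators, and Section \ref{sec:bounds} states the bounds. Section \ref{sec:conclusion} discusses limitations. The Appendix contains the auxiliary results and all proofs.

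\section{Setup}\label{sec:setup}

\subsection{Outcomes in Metric Space and Their Geometry}

We observe $N\ge3$ units over $T=T_0+1\ge3$ periods. Unit $1$ is treated in period $T$, and no other outcome is affected by treatment. The untreated outcomes $\nu^N_{it}$ lie in a metric space $(\mathcal M,d)$. The target is $\nu^N_{1T}$, and an estimator is a function of all the other untreated outcomes.

Let $\Psi$ be an isometry from $\mathcal M$ onto a closed subset $\Y$ of a nonzero separable real Banach space $(\B,\|\cdot\|)$, and write $Y_{it}=\Psi(\nu^N_{it})$. Every complete separable metric space has such an embedding. Given an estimate $\hat Y\in\B$ of $Y_{1T}$, we choose $\tilde Y\in\Y$ with $\|\tilde Y-\hat Y\|\le2\inf_{y\in\Y}\|y-\hat Y\|$ and report $\hat\nu=\Psi^{-1}(\tilde Y)$. Then
\begin{equation}\label{eq:proj}
d(\nu^N_{1T},\hat\nu)\le3\|Y_{1T}-\hat Y\|.
\end{equation}

A \emph{weight vector} is a vector $\gamma=(\gamma_i)_{i=2}^N\in\R^n$ whose entries sum to one. It yields the estimate $\hat Y=\sum_{i\ge2}\gamma_iY_{iT}$. Following Okano and Kurisu (2026), we call the resulting estimator \emph{generic} if its weights are computed from pre-treatment outcomes alone. For a trajectory $y\in\B^{T_0}$, such as $Y_i=(Y_{it})_{t\le T_0}$, we put
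\[
|y|=\Big(\frac1{T_0}\sum_{t\le T_0}\|y_t\|^2\Big)^{1/2},\qquad \Fit(\gamma)=\Big|Y_1-\sum_{i\ge2}\gamma_iY_i\Big|.
\]

Throughout, $r_j$ are independent uniform signs and $g_j$ are independent standard normal variables. The geometry of $\B$ enters through
\[
\theta_k=\sup_{\|x_1\|,\dots,\|x_k\|\le1}\Big(\E\Big\|\frac1k\sum_{j=1}^kr_jx_j\Big\|^2\Big)^{1/2},\qquad \tau_k=\sqrt k\,\theta_k .
\]
The number $\tau_k\in[1,\sqrt k]$ is the equal-norm type 2 constant of $\B$ on $k$ vectors. Besides $k_*$ and $\Lambda$ from \eqref{eq:Lambda}, we use
\[
\Lambda_0=\big(\tau_n^2+\tau_n\sqrt{n/T_0}\big)^{1/2}.
\]
The unit ball of the dual space is $U^*$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants unless stated otherwise. All choices in the constructions below are understood to be made measurably.

\subsection{Examples}

The values of $\theta_k$ below follow from the standard type inequalities for $L^p$ and Schatten spaces.

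\begin{exm}[Hilbert spaces]
Here $\theta_k=k^{-1/2}$, so $\Lambda\asymp\Lambda_0\asymp(1+n/T_0)^{1/4}$. This covers all the examples in Okano and Kurisu (2026).
\end{exm}

\begin{exm}[Distributions and functions]\label{ex:Lp}
Quantile functions embed the $p$-Wasserstein space on the real line in $L^p[0,1]$. For $1\le p\le2$, we have $\theta_k\asymp k^{1/p-1}$, and hence
\[
\Lambda\asymp n^{1/p-1/2}+n^{1/2}(nT_0)^{-\frac{p-1}{3p-2}},\qquad
\Lambda_0\asymp n^{1/p-1/2}+n^{1/(2p)}T_0^{-1/4}.
\]
For $2<p<\infty$, the Hilbert rates hold with constants depending on $p$.
\end{exm}

\begin{exm}[Uniform and spectral distances]
Consider curves on $m\ge2$ grid points with the maximum norm, or symmetric $m\times m$ matrices with the spectral norm. In both cases $\theta_k\asymp\min\{1,\sqrt{(\log m)/k}\}$, and
\[
\Lambda\asymp\min\big\{\sqrt n,\ \sqrt{\log m}+(n\log m/T_0)^{1/4}\big\}.
\]
\end{exm}

\section{Instrumented Synthetic Control Method and Its Refinement}\label{sec:method}

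\subsection{Instrumented Functional Synthetic Control Method}

Let $\sigma$ be a known bound on the norm of the errors. Split the pre-treatment periods into two sets $S_1$ and $S_2$. Center the outcomes by $X_{it}=Y_{it}-\bar Y_t$, where $\bar Y_t=n^{-1}\sum_{i\ge2}Y_{it}$. For $h\in\R^n$, write
\[
\mathbf X_th=\sum_{i\ge2}h_iX_{it},\qquad \mathbf Xh=(\mathbf X_th)_{t\le T_0},\qquad X_i=(X_{it})_{t\le T_0}.
\]
Suppose that each period has a seminorm $[\,\cdot\,]_t\le\|\cdot\|$ on $\B$. For $y\in\B^{T_0}$, $b\in\{1,2\}$ and a linear functional $v$ on $\B^{T_0}$, define
\[
[y]_{S_b}=\Big(\frac1{T_0}\sum_{t\in S_b}[y_t]_t^2\Big)^{1/2},\qquad \|v\|_*=\sup\{v(y):[y]_{S_1}\le1\}.
\]
We consider only functionals with $\|v\|_*<\infty$. These depend only on the periods in $S_1$. Each one gives a vector of scores $h(v)=(v(X_i))_{i=2}^N$, whose entries sum to zero. We choose the scores that fit the treated unit in the other periods:
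\begin{equation}\label{eq:program}
\hat v\in\argmin_v\ \big\{[X_1-\mathbf Xh(v)]_{S_2}+\lambda\|v\|_*\big\},\qquad \hat h=h(\hat v).
\end{equation}

The \emph{instrumented FSC estimator} $\hat\nu^{\mathrm{ins}}$ takes $[\,\cdot\,]_t=\|\cdot\|$ and $\lambda=\sigma^2\Lambda_0^2$, and uses the weights $1/n+\hat h_i$. It is a generic estimator and is obtained from one convex program.

\subsection{Refitted Functional Synthetic Control Method}

Outside Hilbert spaces, many small noise components can add up to a large norm, even though none of them could hide an important factor. We remove them by weakening the norm. For each $t\le T$, use the control outcomes of period $t$ alone to choose a smallest nonempty set $\F_t\subset U^*$ such that
\begin{equation}\label{eq:norming}
\|\mathbf X_th\|\le2\max_{f\in\F_t}|f(\mathbf X_th)|+C_1\sigma\Lambda\|h\|_2\qquad\text{for all }h\in\R^n.
\end{equation}
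Here $C_1$ is the absolute constant from Lemma \ref{lem:size}. A finite set with this property exists by compactness.

Put $[y]_t=\max_{f\in\F_t}|f(y)|$ and solve \eqref{eq:program} with $\lambda=\sigma^2\Lambda^2$. Then refit the weights in the post-treatment period:
\begin{equation}\label{eq:refit}
\tilde h\in\argmin_{h:\,\sum_ih_i=0}\ \big\{[\mathbf X_T(h-\hat h)]_T+\sigma\Lambda\|h\|_2\big\}.
\end{equation}
The \emph{refitted FSC estimator} $\hat\nu^{\mathrm{ref}}$ uses the weights $1/n+\tilde h_i$. The step \eqref{eq:refit} is a minimum distance fit in the spirit of Yatracos (1985). Neither estimator uses the number of factors or their strength.

\section{Finite-Sample Error Bounds and Their Optimality}\label{sec:bounds}

In this section, $\delta\ge1$ is arbitrary and $\beta=1+\delta/\sqrt{T_0}$. Thus $\beta\le2$ whenever $\delta^2\le T_0$.

\subsection{Error Bounds under Autoregressive Model}

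\begin{ass}[Autoregressive model]\label{ass:ar}
For every $i$, $Y_{iT}=\alpha+B(Y_i)+\varepsilon_{iT}$, where $\alpha\in\B$ and $B:(\B^{T_0},|\cdot|)\to\B$ is a bounded linear operator. Given the pre-treatment outcomes, the errors are independent, have mean zero and satisfy $\|\varepsilon_{iT}\|\le\sigma$.
\end{ass}

\begin{thm}\label{thm:ar}
Suppose Assumption \ref{ass:ar} holds. Then a generic estimator with weights $\hat\gamma$ satisfies
\[
d(\nu^N_{1T},\hat\nu)\le C\big\{\|B\|\Fit(\hat\gamma)+\sigma+\sigma(\tau_n+\delta)\|\hat\gamma\|_2\big\}
\]
with probability at least $1-e^{-\delta^2}$.
\end{thm}

This is a direct extension of Theorem 1 of Okano and Kurisu (2026), where $\tau_n=1$. Theorem \ref{thm:lower} shows that no estimator can avoid the multiplier $\tau_n$.

\subsection{Error Bounds under Latent Factor Model}

\begin{ass}[Latent factor model]\label{ass:factor}
For all $i$ and $t$,
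\[
Y_{it}=\alpha_t+\mu_t\phi_i+\varepsilon_{it},
\]
where $\alpha_t\in\B$, the loadings $\phi_i\in\R^J$ and the linear maps $\mu_t:\R^J\to\B$ are nonrandom, and $J\le T_0$. The errors are independent, have mean zero and satisfy $\|\varepsilon_{it}\|\le\sigma$. Writing $\mu\phi=(\mu_t\phi)_{t\le T_0}$, there is $\kappa\ge1$ such that $\|\mu_t\phi\|^2\le\kappa|\mu\phi|^2$ for all $\phi\in\R^J$ and $t\le T$.
\end{ass}

The loadings are unrestricted, and every error may have its own distribution.

\begin{rmk}[Connection with the FSC bound]\label{rmk:OK}
Okano and Kurisu (2026) assume that each factor function is bounded by $M_1$ and that, at every point, the pre-treatment Gram matrix of the factors has eigenvalues at least $M_2$. We normalize this matrix by $T_0$, as their proof does. Their assumption then implies ours with $\kappa=JM_1^2/M_2$, and their Theorem 2 reads
\begin{equation}\label{eq:OK}
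d(\nu^N_{1T},\hat\nu)\le\kappa\sqrt J\,\{\Fit(\hat\gamma)+2\sigma\|\hat\gamma\|_1\}+\delta\sigma(1+\|\hat\gamma\|_2)
\end{equation}
with probability at least $1-2e^{-\delta^2/2}$.
\end{rmk}

We first record a bound for the same estimators. In a Hilbert space, it replaces $\kappa\sqrt J$ by $\sqrt\kappa$ and recovers the factor $\sqrt{(\log N)/T_0}$ known for scalar outcomes (Ben-Michael et al., 2021).

\begin{prp}\label{prp:generic}
Suppose Assumption \ref{ass:factor} holds. Then, with probability at least $1-2e^{-\delta^2}$, a generic estimator with weights $\hat\gamma$ satisfies
\[
d(\nu^N_{1T},\hat\nu)\le C\sqrt\kappa\,\{\Fit(\hat\gamma)+\sigma+\sigma\psi(\hat\gamma)\}+C\sigma(\tau_n+\delta)\|\hat\gamma\|_2,
\]
where $\psi(\gamma)=\min\{\|\gamma\|_1,\ \beta\tau_n\|\gamma\|_2+\beta\sqrt{(\log N)/T_0}\,\|\gamma\|_1\}$.
\end{prp}

For the estimators of Section \ref{sec:method}, both sets of periods must reflect the factors. A random split ensures this once $T_0$ is a large multiple of $\kappa J$.

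\begin{ass}[Split]\label{ass:split}
For $b=1,2$ and all $\phi$, $T_0^{-1}\sum_{t\in S_b}\|\mu_t\phi\|^2\ge|\mu\phi|^2/16$.
\end{ass}

\begin{lem}\label{lem:split}
Suppose Assumption \ref{ass:factor} holds, and assign the periods to $S_1$ and $S_2$ by independent fair coins. Then Assumption \ref{ass:split} holds with probability at least $1-2\cdot9^Je^{-T_0/(8\kappa)}$.
\end{lem}

The next lemma shows that the sets $\F_t$ stay small, however large the loadings are.

\begin{lem}\label{lem:size}
There is an absolute constant $C_1$ such that, under Assumption \ref{ass:factor}, the sets in \eqref{eq:norming} satisfy $\log|\F_t|\le Ck_*$ for all $t\le T$.
\end{lem}

We can now state the main result. Let $\Imb(\gamma)=|\mu(\phi_1-\sum_{i\ge2}\gamma_i\phi_i)|$ be the latent imbalance of a weight vector.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{ass:factor} and \ref{ass:split} hold. Then, with probability at least $1-Ce^{-\delta^2}$,
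\begin{equation}\label{eq:main}
d(\nu^N_{1T},\hat\nu^{\mathrm{ref}})\le C\beta^3(\sqrt\kappa+\delta)\,\min_\gamma\big\{\Imb(\gamma)+\sigma+\sigma\Lambda\|\gamma\|_2\big\},
\end{equation}
where the minimum is over all weight vectors. The same statement holds for $\hat\nu^{\mathrm{ins}}$ with $\Lambda_0$ in place of $\Lambda$.
\end{thm}

To compare \eqref{eq:main} with \eqref{eq:OK}, note that $\Imb(\gamma)\le\Fit(\gamma)+2\sigma\|\gamma\|_1$. The right side of \eqref{eq:OK} is therefore at least $\frac12\kappa\sqrt J\min_\gamma\{\Imb(\gamma)+\sigma\|\gamma\|_1\}$, whatever weights are used. For example, take one factor of unit norm, control loadings $\pm\sigma$ in equal numbers, and $\phi_1=\sigma\sqrt n$. Then this minimum is at least $\sigma\sqrt n$, while the minimum in \eqref{eq:main} is at most $3\sigma\Lambda$.

\subsection{Lower Bounds}

Let $S_1$ and $S_2$ be the odd and even periods, and fix $\sigma$, $\kappa$ and $A\ge3/\sqrt n$. The restriction on $A$ is mild, since every weight vector has norm at least $1/\sqrt n$. We consider two classes of models.
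\begin{itemize}
\item $\mathcal P_{\mathrm F}(A)$: Assumptions \ref{ass:factor} and \ref{ass:split} hold, and some weight vector has $\Imb(\gamma)=0$ and $\|\gamma\|_2\le A$.
\item $\mathcal P_{\mathrm{AR}}(A)$: Assumption \ref{ass:ar} holds with $\|B\|\le1$, and almost surely some weight vector has $\Fit(\gamma)=0$ and $\|\gamma\|_2\le A$.
\end{itemize}

\begin{thm}\label{thm:lower}
Suppose that $\Y$ is a convex cone and that $\Y-\Y$ is dense in $\B$. Then every estimator $\hat\nu$ satisfies
\begin{enumerate}
\item[(a)] $\sup_{P\in\mathcal P_{\mathrm F}(A)}P\{d(\nu^N_{1T},\hat\nu)\ge c\sigma(1+\Lambda A)\}\ge1/100$;
\item[(b)] $\sup_{P\in\mathcal P_{\mathrm{AR}}(A)}P\{d(\nu^N_{1T},\hat\nu)\ge c\sigma(1+\tau_nA)\}\ge1/100$.
\end{enumerate}
Part (a) already holds for models with one factor and $\kappa=1$.
\end{thm}

The condition on $\Y$ holds for $\Y=\B$, for quantile functions in $L^p$, and for positive semidefinite matrices. Define the minimax error at level $q$ as the infimum of all $\rho$ such that some estimator has $P\{d(\nu^N_{1T},\hat\nu)>\rho\}\le q$ throughout the class. Theorems \ref{thm:ar}--\ref{thm:lower} give the following. In the autoregressive case, we apply Theorem \ref{thm:ar} to the exactly fitting weights of smallest norm.

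\begin{cor}
Under the conditions of Theorem \ref{thm:lower}, the minimax error at any level $q\in(0,1/100)$ has order $\sigma(1+\Lambda A)$ over $\mathcal P_{\mathrm F}(A)$ and order $\sigma(1+\tau_nA)$ over $\mathcal P_{\mathrm{AR}}(A)$. The constants depend only on $q$ and $\kappa$.
\end{cor}

If $\B$ has type 2, then $\Lambda_0$ and $\Lambda$ have the same order, and the convex program alone is rate optimal. In other spaces, it may be necessary to leave the class of generic estimators.

\begin{prp}\label{prp:gap}
Let $\Y=\B=L^p[0,1]$ with $1<p<2$. Then every generic estimator satisfies
\[
\sup_{P\in\mathcal P_{\mathrm F}(A)}P\big\{d(\nu^N_{1T},\hat\nu)\ge c\sigma An^{1/(2p)}/T_0\big\}\ge3/4 .
\]
\end{prp}

For fixed $T_0$ and $A$, the best generic estimator thus has error of order $n^{1/(2p)}$, and $\hat\nu^{\mathrm{ins}}$ attains this order. By Example \ref{ex:Lp}, $\hat\nu^{\mathrm{ref}}$ has error of order $n^{p/(6p-4)}$. The latter exponent is strictly smaller for every $p\in(1,2)$.

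\section{Concluding Remarks}\label{sec:conclusion}

We have determined how the minimax error of synthetic control depends on the number of units, the length of the panel, the norm of the balancing weights and the geometry of the outcome space. The main limitations are as follows. We do not claim that the dependence on $\kappa$ is optimal. The estimators require a bound on the noise. The lower bounds do not cover bounded outcome spaces, where faster rates may be possible. Finally, the sets $\F_t$ can be exponentially large, and we do not know whether the optimal rate for $1<p<2$ can be attained in polynomial time.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{J. Amer. Statist. Assoc.}, 105, 493--505.
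\item Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict. \emph{Amer. Econ. Rev.}, 93, 113--132.
\item Agarwal, A., Shah, D., and Shen, D. (2020). On model identification and out-of-sample prediction of principal component regression. arXiv:2010.14449.
\item Artstein, S., Milman, V., Szarek, S., and Tomczak-Jaegermann, N. (2004). On convexified packing and entropy duality. \emph{Geom. Funct. Anal.}, 14, 1134--1141.
\item Ben-Michael, E., Feller, A., and Rothstein, J. (2021). The augmented synthetic control method. \emph{J. Amer. Statist. Assoc.}, 116, 1789--1803.
\item Bourgain, J., Kalton, N., and Tzafriri, L. (1989). Geometry of finite dimensional subspaces and quotients of $L_p$. \emph{Lecture Notes in Math.}, 1376, 138--175.
\item Cai, C., Li, G., Chi, Y., Poor, H. V., and Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices. \emph{Ann. Statist.}, 49, 944--967.
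\item Gunsilius, F. (2023). Distributional synthetic controls. \emph{Econometrica}, 91, 1105--1117.
\item Hirshberg, D. A. (2021). Least squares with error in variables. arXiv:2104.08931.
\item Holtz-Eakin, D., Newey, W., and Rosen, H. (1988). Estimating vector autoregressions with panel data. \emph{Econometrica}, 56, 1371--1395.
\item Imbens, G., Kallus, N., and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv preprint.
\item Kurisu, D., Zhou, Y., Otsu, T., and M\"uller, H.-G. (2025). Geodesic synthetic control methods for random objects and functional data. arXiv preprint.
\item Kurisu, D., Zhou, Y., Otsu, T., and M\"uller, H.-G. (2026). Geodesic synthetic control: Augmentation and difference-in-differences. arXiv:2612.10472.
\item Lata{\l}a, R. and Oleszkiewicz, K. (1994). On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.}, 109, 101--104.
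\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Okano, R. and Kurisu, D. (2026). Functional synthetic control methods for metric space-valued outcomes. arXiv:2601.07539.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\item Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.}, 164, 603--648.
\item Sun, L., Ben-Michael, E., and Feller, A. (2023). Using multiple outcomes to improve the synthetic control method. arXiv:2311.16260.
\item Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
\item Tomczak-Jaegermann, N. (1979). Computing 2-summing norm with few vectors. \emph{Ark. Mat.}, 17, 273--277.
\item Yan, Y. and Wainwright, M. J. (2024). Entrywise inference for missing panel data. arXiv:2401.13665.
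\item Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 768--774.
\item Zhang, A., Cai, T. T., and Wu, Y. (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. \emph{Ann. Statist.}, 50, 53--80.
\item Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\end{list}}

\appendix
\numberwithin{lem}{section}

\section{Random Sums in Banach Spaces}

We use symmetrization, the contraction principles, and the domination of Rademacher averages by Gaussian averages; see Ledoux and Talagrand (1991). We also use the following three results.

\begin{itemize}
\item[(K)] \emph{Kahane's inequality} (Lata{\l}a and Oleszkiewicz, 1994). In any normed space,
$(\E\|\sum r_ix_i\|^2)^{1/2}\le\sqrt2\,\E\|\sum r_ix_i\|$.

\item[(M)] \emph{Majorizing measures} (Talagrand, 2014, Chapter 2). Let $(W_z)_{z\in Z}$ be a centered Gaussian process with its canonical distance. There are increasing partitions $\mathcal A_l$ of $Z$, $l\ge0$, with $|\mathcal A_l|\le2^{2^l}$, such that
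\[
\sup_z\sum_l2^{l/2}\diam\mathcal A_l(z)\lesssim\E\sup_zW_z .
\]
Here $\mathcal A_l(z)$ is the cell containing $z$. Conversely, for any increasing partitions that start from the trivial one and have $\log|\mathcal A_l|\lesssim2^l$, the reverse inequality holds up to a constant.

\item[(D)] \emph{Duality of entropy} (Artstein et al., 2004). Let $u$ be a linear map between finite-dimensional normed spaces. If the image of the unit ball under $u$ is covered by $M$ balls of radius $\rho$, then the image of the dual unit ball under $u^*$ is covered by $M^{C}$ balls of radius $C\rho$. Here $C$ depends only on the $K$-convexity constant of the domain of $u$. In particular, $C$ is absolute when the domain is an $L^{4/3}$ space.
\end{itemize}

The first lemma is classical; for part (b), see Bourgain et al.\ (1989).

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\theta_k$ is nonincreasing, $k\theta_k$ is nondecreasing, and $k^{-1/2}\le\theta_k\le1$.
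\item[(b)] For $m\le k$ and $y_1,\dots,y_m\in\B$, we have $\E\|\sum r_iy_i\|^2\lesssim\tau_k^2\sum\|y_i\|^2$. The same holds with $g_i$ in place of $r_i$. In particular, $\tau_m\lesssim\tau_k$.
\item[(c)] Let $\xi_1,\dots,\xi_n\in\B$ be independent with mean zero and $\|\xi_i\|\le1$. For $h\in\R^n$ and $u\ge0$,
\[
P\Big\{\Big\|\sum h_i\xi_i\Big\|>(C\tau_n+u)\|h\|_2\Big\}\le e^{-u^2/2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) An average of $k+1$ vectors is the mean of its leave-one-out averages, so $\theta_{k+1}\le\theta_k$. Adding a zero vector gives the second claim. Taking equal unit vectors gives $\theta_k\ge k^{-1/2}$.

(b) Assume that $\sum\|y_i\|^2=1$ and $y_i\ne0$. Take $\lceil k\|y_i\|^2\rceil$ copies of $y_i/\|y_i\|$. There are at most $2k$ copies in all, so their sum with random signs has expected norm at most $2k\theta_k$. In this sum, the coefficients of the vectors $y_i/\|y_i\|$ are independent and symmetric. By (K), their mean absolute values are at least $\sqrt{k/2}\,\|y_i\|$. Jensen's inequality and contraction give $\sqrt{k/2}\,\E\|\sum r_iy_i\|\le2k\theta_k$. Now apply (K). For Gaussian sums, condition on the $|g_i|$.

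(c) Symmetrization and (b) bound the mean. The bounded differences inequality gives the tail.
\end{proof}

The next lemma is close to the uniform entropy bounds of Rudelson and Vershynin (2006). We derive it from Maurey's sampling argument (Pisier, 1981).

\begin{lem}\label{lem:entropy}
Let $Q$ be a finitely supported probability measure on the unit ball of $\B$. For every $k\ge1$, the set $U^*$ has a partition into at most $e^{Ck}$ cells of diameter at most $C\theta_k$ in $L^4(Q)$.
\end{lem}

\begin{proof}
Define $u(h)=\int h(x)x\,dQ(x)$ on $L^{4/3}(Q)$. For $\|h\|_{4/3}\le1$, let $Q_h$ be the law of a pair $(x,s)$ with density
\[
q_h(x,s)=2(sh(x))_++1-\|h\|_{L^1(Q)}
\]
with respect to $Q_0=Q\otimes\mathrm{Unif}\{\pm1\}$. Under $Q_h$, the vector $sx$ has mean $u(h)$. Since $\|q_h\|_{4/3}\le3$, Jensen's inequality gives $\mathrm{KL}(Q_h\|Q_0)\le3\log\int q_h^{4/3}dQ_0\le5$.

By symmetrization, the average of $k$ independent copies of $sx$ has expected distance at most $2\theta_k$ from $u(h)$. It is thus within $4\theta_k$ of $u(h)$ with probability at least $1/2$. If $u(h_1),\dots,u(h_M)$ are more than $8\theta_k$ apart, Fano's inequality gives $\frac12\log M\le5k+\log2$. Hence the image of the unit ball under $u$ is covered by $e^{12k}$ balls of radius $8\theta_k$. The adjoint $u^*$ sends a functional to its restriction in $L^4(Q)$, so (D) gives the result.
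\end{proof}

Tomczak-Jaegermann (1979) showed that the type 2 constant of a $k$-dimensional space can be computed, up to a constant, on $k$ vectors. The next lemma has a similar form, with the logarithm of the number of functionals in place of the dimension. The number $m$ of vectors is unrestricted.

\begin{lem}\label{lem:few}
Let $\F\subset U^*$ satisfy $\log|\F|\lesssim k$. Then, for every $m$ and all $y_1,\dots,y_m\in\B$,
\[
\E\max_{f\in\F}\Big|\sum_{i=1}^mg_if(y_i)\Big|^2\lesssim\tau_k^2\sum_{i=1}^m\|y_i\|^2 .
\]
The same holds with $r_i$ in place of $g_i$.
\end{lem}

\begin{proof}
Assume that $\sum\|y_i\|^2=1$, that $y_i\neq0$, and that $\F$ is symmetric. By Gaussian concentration, it suffices to bound the expected maximum by $C\tau_k$. Let $Q$ put mass $\|y_i\|^2$ at $y_i/\|y_i\|$. The canonical distance of the process is then that of $L^2(Q)$. Draw $x_1,\dots,x_k$ independently from $Q$, and let $Q_k$ be their empirical measure.

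We first compare the two $L^2$ distances. For $\rho>0$, let
\[
\zeta(\rho)^2=\sup\{Qf^2-Q_kf^2:\ f\in2U^*,\ \|f\|_{L^4(Q)}\le\rho\}.
\]
For such $f$ and any $b>0$, we have $Qf^2\le Q\min(f^2,b^2)+\rho^4/b^2$. The function $\min(z^2,b^2)$ is $2b$-Lipschitz, so symmetrization and contraction give $\E\zeta(\rho)^2\lesssim b\theta_k+\rho^4/b^2$. Choosing $b=\rho^{4/3}\theta_k^{-1/3}$ yields
\[
\E\zeta(\rho)\lesssim\rho^{2/3}\theta_k^{1/3}.
\]

Let $2^L\le k<2^{L+1}$. By Lemmas \ref{lem:entropy} and \ref{lem:basic}(b), for each $0\le l\le L$ there is a partition $\mathcal B_l$ of $U^*$ into at most $\exp(C2^l)$ cells of $L^4(Q)$ diameter at most $\rho_l=C\tau_k2^{-l/2}$. We have
\[
\E\sum_{l\le L}2^{l/2}\zeta(\rho_l)\lesssim\tau_k\sum_{l\le L}(2^l/k)^{1/6}\lesssim\tau_k .
\]
Fix a sample for which the sum on the left is at most $C\tau_k$.

Apply (M) to the process $k^{-1/2}\sum_{j\le k}g_jf(x_j)$ on $U^*$. Its expected supremum is at most $C\tau_k$ by Lemma \ref{lem:basic}(b). Let $\mathcal A_l$ be the resulting partitions, and let $\mathcal C_l$ be the common refinement of $\mathcal A_l,\mathcal B_0,\dots,\mathcal B_l$. Then $\log|\mathcal C_l|\lesssim2^l$, and for every $f$,
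\[
\sum_{l\le L}2^{l/2}\diam_{L^2(Q)}\mathcal C_l(f)\le\sum_{l\le L}2^{l/2}\big\{\diam_{L^2(Q_k)}\mathcal A_l(f)+\zeta(\rho_l)\big\}\lesssim\tau_k .
\]
Restrict these partitions to $\F$. Precede them by the trivial partition, whose diameter is at most $2$. Follow them by the partition into singletons, which is allowed because $\log|\F|\lesssim2^L$. The converse part of (M) completes the proof.
\end{proof}

The last lemma is an inequality of Chevet type, proved by standard chaining. For $Z\subset\R^n$, let $\rad(Z)=\sup_{z\in Z}\|z\|_2$ and $w(Z)=\E\sup_{z\in Z}\langle g,z\rangle$.

\begin{lem}\label{lem:chain}
Let $S\subset\{1,\dots,T_0\}$ and $a\ge1$. Let $G_t$, $t\in S$, be independent random seminorms on $\R^n$ such that
\begin{equation}\label{eq:tail}
P\{G_t(h)>(a+u)\|h\|_2\}\le2e^{-cu^2}\qquad\text{for all }h\in\R^n,\ u\ge0 .
\end{equation}
Put $G=(T_0^{-1}\sum_{t\in S}G_t^2)^{1/2}$. For any bounded set $Z\subset\R^n$, with probability at least $1-e^{-\delta^2}$,
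\[
\sup_{z\in Z}G(z)\lesssim\beta a\rad(Z)+w(Z)/\sqrt{T_0}.
\]
\end{lem}

\begin{proof}
For a unit vector $h$, the variables $\xi_t=(G_t(h)-a)_+$ are independent and satisfy $\E e^{c\xi_t^2}\le2$. Markov's and Minkowski's inequalities give
\[
P\{G(h)>C(a+u/\sqrt{T_0})\}\le e^{-u^2}.
\]
Take the partitions from (M) for the process $\langle g,z\rangle$. Fix a point in each cell, and let $\pi_l(z)$ be the point of $\mathcal A_l(z)$. Let $l_0$ be the least integer with $2^{l_0}\ge a^2T_0+\delta^2$. Apply the last bound with $u^2=C2^l$ to the vectors $\pi_{l_0}(z)$ at level $l_0$, and to $\pi_l(z)-\pi_{l-1}(z)$ at each level $l>l_0$. Level $l$ has at most $2^{2^l}$ such vectors. With probability at least $1-e^{-\delta^2}$, all of them satisfy $G(h)\lesssim2^{l/2}\|h\|_2/\sqrt{T_0}$. Summing along the chain proves the claim, since $2^{l_0/2}/\sqrt{T_0}\lesssim\beta a$.
\end{proof}

\section{Proofs}

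By scaling, we take $\sigma=1$. By \eqref{eq:proj}, it suffices to prove the upper bounds in $\B$. For $h\in\R^n$, write
\[
L_th=\sum_{i\ge2}h_i\mu_t\phi_i,\qquad E_th=\sum_{i\ge2}h_i\varepsilon_{it}.
\]
Let $Lh$, $Eh$ and $\varepsilon_i$ denote the corresponding pre-treatment trajectories. Let $\Pi$ be the centering projection of $\R^n$, so that $\mathbf X_t=(L_t+E_t)\Pi$ under Assumption \ref{ass:factor}. Let $V$ be the span of the vectors $\Pi(\phi_{ij})_{i\ge2}$, $j\le J$, and let $P_V$ be the orthogonal projection onto $V$. Then $L_t\Pi=L_tP_V$.

Write $\tau=\tau_{k_*}$. From \eqref{eq:Lambda} and Lemma \ref{lem:basic}(a),
\begin{equation}\label{eq:relations}
\max(\tau,\tau_n)\le\Lambda,\qquad \Lambda\sqrt{k_*}=\tau\sqrt n\le\Lambda^2\sqrt{T_0},\qquad \dim V\le\min(n,T_0)\le k_* .
\end{equation}

\subsection{Proofs of the Upper Bounds}

\paragraph{Proof of Theorem \ref{thm:ar}.}
The error equals $B(Y_1-\sum_{i\ge2}\hat\gamma_iY_i)+\varepsilon_{1T}-E_T\hat\gamma$. Apply Lemma \ref{lem:basic}(c) given the pre-treatment outcomes. \qed

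\paragraph{Proof of Proposition \ref{prp:generic}.}
The norm of the error is at most $\sqrt\kappa\Imb(\hat\gamma)+1+\|E_T\hat\gamma\|$, and Lemma \ref{lem:basic}(c) bounds the last term. Also, $\Imb(\gamma)\le\Fit(\gamma)+1+|E\gamma|$ and $|E\gamma|\le\|\gamma\|_1$. Apply Lemma \ref{lem:chain} with $G_t(h)=\|E_th\|$, $a=C\tau_n$ and
\[
Z=\{h:\tau_n\|h\|_2+\sqrt{(\log N)/T_0}\,\|h\|_1\le1\}.
\]
Here $\rad(Z)\le1/\tau_n$ and $w(Z)\lesssim\sqrt{T_0}$. Thus $|E\gamma|\lesssim\psi(\gamma)$ for all $\gamma$ at once. \qed

\paragraph{Proof of Lemma \ref{lem:split}.}
If $|\mu\phi|=1$, the numbers $\|\mu_t\phi\|^2/T_0$, $t\le T_0$, sum to one and are at most $\kappa/T_0$. By Hoeffding's inequality, their sum over $S_b$ is below $1/4$ with probability at most $e^{-T_0/(8\kappa)}$. Take a union bound over $b$ and over a $1/4$-net of the unit sphere of the range of $\mu$, with at most $9^J$ points. Outside this event, the square root of the sum is at least $1/2-1/4$ on the whole sphere. \qed

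\paragraph{Proof of Lemma \ref{lem:size}.}
Apply Lemma \ref{lem:entropy} with $k=k_*$ to the empirical measure of $(\varepsilon_{it})_{i\ge2}$. This splits $U^*$ into at most $e^{Ck_*}$ cells, on each of which $E_t^*f=(f(\varepsilon_{it}))_{i\ge2}$ varies by at most $C\Lambda$ in Euclidean norm.

Fix a cell and a point $f_0$ in it. For $f$ in the cell, $\mathbf X_t^*f$ is within $C\Lambda$ of
\[
b(f)=\Pi L_t^*f+\Pi E_t^*f_0 .
\]
The vectors $b(f)$ are bounded and span a space of dimension at most $k_*+1$. Their absolutely convex hull defines a norm on that space. Choose a maximal $1/2$-separated family $b(f_1),\dots,b(f_M)$ in this norm. Then $M\le5^{k_*+1}$, and for every $h$,
\[
\sup_f|\langle b(f),h\rangle|\le\max_j|\langle b(f_j),h\rangle|+\tfrac12\sup_f|\langle b(f),h\rangle| .
\]
Hence $|f(\mathbf X_th)|\le2\max_j|f_j(\mathbf X_th)|+3C\Lambda\|h\|_2$ throughout the cell. The union of these families over all cells satisfies \eqref{eq:norming}. \qed

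\medskip
The set $\F_t$ depends on the errors of period $t$, so Lemma \ref{lem:few} does not directly control $[E_th]_t$. The following lemma isolates the effect of this dependence.

\begin{lem}\label{lem:ghost}
On an enlarged probability space, there are random seminorms $G_t$ and $R_t$ on $\R^n$, $t\le T$, with the following properties.
\begin{enumerate}
\item[(a)] $[E_th]_t\le G_t(h)+R_t(h)$ for all $h$.
\item[(b)] $G_t$ satisfies \eqref{eq:tail} with $a=C\tau$.
\item[(c)] Almost surely, $R_t(h)\lesssim\Lambda\|h\|_2$ for all $h$, and $\E_gR_t(g)^2\lesssim\tau^2n$.
\item[(d)] $(G_t,R_t)$ is a function of the errors of period $t$ and of an independent copy of them.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\varepsilon'_{it}$ be independent copies of the errors, define $E'_t$ accordingly, and put $D_t=E_t-E'_t$. By Lemma \ref{lem:entropy}, there is $\F'_t\subset U^*$ with $\log|\F'_t|\lesssim k_*$ such that every $f\in U^*$ has some $f'\in\F'_t$ with $\|D_t^*(f-f')\|_2\lesssim\Lambda$. This property is unchanged when any $\varepsilon_{it}$ is swapped with $\varepsilon'_{it}$. We may therefore choose $\F'_t$ as a function of the unordered pairs $\{\varepsilon_{it},\varepsilon'_{it}\}$. Define
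\[
G_t(h)=\max_{f\in\F_t}|f(E'_th)|+\max_{f\in\F'_t}|f(D_th)|,\qquad R_t(h)=\max_{f\in\F_t}|(f-f')(D_th)|.
\]
Parts (a) and (d) are immediate. Part (c) follows from Lemma \ref{lem:size}, the usual bound for a maximum of Gaussian variables, and $\Lambda^2k_*=\tau^2n$.

For (b), consider the two terms of $G_t$ separately. Given the original errors, $\F_t$ is fixed and the $\varepsilon'_{it}$ are independent with mean zero. Given the unordered pairs, $\F'_t$ is fixed and the differences $\varepsilon_{it}-\varepsilon'_{it}$ have independent uniform signs. In each case, symmetrization and Lemma \ref{lem:few} bound the conditional mean by $C\tau\|h\|_2$. The bounded differences inequality gives the tails.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}.}
We first treat $\hat\nu^{\mathrm{ref}}$. Split the scores into signal and noise:
\[
h(v)=s(v)+e(v),\qquad s(v)=\Pi(v(\mu\phi_i))_{i\ge2}\in V,\qquad e(v)=\Pi(v(\varepsilon_i))_{i\ge2}.
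\]
Thus $\langle s(v),h\rangle=v(L\Pi h)$ and $\langle e(v),h\rangle=v(E\Pi h)$.

\emph{Step 1: uniform bounds on the noise.}
We claim that, for $\Gamma=C_2\beta\Lambda$ with a large absolute constant $C_2$, the following hold with probability at least $1-Ce^{-\delta^2}$. For all $h\in V$, all $v$, and $b=1,2$,
\begin{align}
&|Eh|\le\Gamma\|h\|_2,\qquad \|P_Ve(v)\|_2\le\Gamma\|v\|_*,\label{eq:e1}\\
&|Lh|\le8[Lh]_{S_b}+\Gamma\|h\|_2,\label{eq:e2}\\
&[Ee(v)]_{S_2}+R_T(e(v))+\tau\|e(v)\|_2\le\Gamma^2\|v\|_*.\label{eq:e3}
\end{align}

By Lemma \ref{lem:basic}(c) and \eqref{eq:relations}, the seminorms $\|E_t\cdot\|$ satisfy \eqref{eq:tail} with $a=C\Lambda$. Lemma \ref{lem:chain} for the unit ball of $V$ gives $|Eh|\lesssim\beta\Lambda\|h\|_2$ on $V$. This is the first part of \eqref{eq:e1}, and the second follows by duality. For $h\in V$, \eqref{eq:norming} gives
\[
\|L_th\|\le2[L_th]_t+3\|E_th\|+C_1\Lambda\|h\|_2 .
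\]
Together with Assumption \ref{ass:split}, this proves \eqref{eq:e2}.

For \eqref{eq:e3}, let $Z=\{e(v):\|v\|_*\le1\}$. This set depends only on the periods in $S_1$. Lemma \ref{lem:chain} for the unit ball of $\R^n$, and Lemmas \ref{lem:size} and \ref{lem:few}, give respectively
\[
\rad(Z)\lesssim\beta\Lambda+\sqrt{n/T_0},\qquad w(Z)=\E_g[E\Pi g]_{S_1}\le\E_g[Eg]_{S_1}\lesssim\tau\sqrt n .
\]
By \eqref{eq:relations}, $\tau\rad(Z)\lesssim\beta\Lambda^2$. This bounds the third term of \eqref{eq:e3}.

Put $G=(T_0^{-1}\sum_{t\in S_2}G_t^2)^{1/2}$ and define $R$ from the $R_t$ in the same way. Then $[Ez]_{S_2}\le G(z)+R(z)$. Given the periods in $S_1$, Lemma \ref{lem:chain} yields
\[
\sup_{z\in Z}G(z)\lesssim\beta\tau\rad(Z)+\tau\sqrt{n/T_0}\lesssim\beta^2\Lambda^2 .
\]
For $R$, we exchange the roles of the two sets of periods. Write $R(z)=\sup_{z'\in Z'}\langle z,z'\rangle$. By Lemma \ref{lem:ghost}, the set $Z'$ is independent of the periods in $S_1$, and it satisfies $\rad(Z')\lesssim\Lambda$ and $w(Z')\lesssim\tau\sqrt n$. Given $Z'$, apply Lemma \ref{lem:chain} to the set $\Pi Z'$ and the seminorms $\|E_t\cdot\|$, $t\in S_1$. We obtain
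\[
\sup_{z\in Z}R(z)=\sup_{z'\in Z'}[E\Pi z']_{S_1}\lesssim\beta\Lambda^2+\tau\sqrt{n/T_0}\lesssim\beta\Lambda^2 .
\]
The same argument applies to $R_T$. This proves \eqref{eq:e3}. We work on this event from now on.

\emph{Step 2: scores can imitate any weights.}
Let $\gamma$ attain the minimum in \eqref{eq:main}; it is nonrandom. Put
\[
h^*=P_V\gamma,\qquad H=\Imb(\gamma)+1+\Gamma\|\gamma\|_2 .
\]
Given $h\in V$, let $v$ minimize $\|h-s(v)\|_2+2\Gamma\|v\|_*$. A minimizer exists by weak$^*$ compactness. Set $z=h-s(v)\in V$. Comparison with $v=0$ gives
\[
\|z\|_2\le\|h\|_2,\qquad \|v\|_*\le\|h\|_2/(2\Gamma).
\]
The first-order condition gives $v'(Lz)=\langle s(v'),z\rangle\le2\Gamma\|z\|_2\|v'\|_*$ for all $v'$. By the Hahn--Banach theorem, $[Lz]_{S_1}\le2\Gamma\|h\|_2$. Then \eqref{eq:e2} gives $|Lz|\le17\Gamma\|h\|_2$. Moreover, by \eqref{eq:e1},
\[
h=P_Vh(v)+z-P_Ve(v),\qquad \|P_Ve(v)\|_2\le\|h\|_2/2 .
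\]
Start with $h=h^*$, repeat the construction with $-P_Ve(v)$ in place of $h$, and continue in this way. The sum $v^*$ of the resulting functionals satisfies
\begin{equation}\label{eq:vstar}
\Gamma\|v^*\|_*\le\|h^*\|_2,\qquad \|s(v^*)\|_2\le4\|h^*\|_2,\qquad |L(h^*-h(v^*))|\le34\Gamma\|h^*\|_2 .
\end{equation}

\emph{Step 3: the fitted scores balance the factors.}
We have $|X_1-Lh^*|\le\Imb(\gamma)+2$. By \eqref{eq:e1} and \eqref{eq:e3}, every $v$ satisfies
\begin{equation}\label{eq:fit}
\big|[X_1-\mathbf Xh(v)]_{S_2}-[L(h^*-h(v))]_{S_2}\big|\le2H+\Gamma\|s(v)\|_2+\Gamma^2\|v\|_* .
\end{equation}
By \eqref{eq:vstar}, the objective in \eqref{eq:program} is at most $CH$ at $v^*$, and hence also at $\hat v$. With $H'=\beta^2H$, it follows that $\Gamma^2\|\hat v\|_*\lesssim H'$.

Put $\hat s=s(\hat v)$, $\hat e=e(\hat v)$ and $\hat z=h^*-\hat s-P_V\hat e\in V$. Then $L\hat z=L(h^*-\hat h)$, and \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:fit} give
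\[
|L\hat z|\lesssim H'+\Gamma\|\hat s\|_2 .
\]
On the other hand,
\[
\|\hat s\|_2^2=\langle\hat s,h^*-P_V\hat e\rangle-\hat v(L\hat z)\le\|\hat s\|_2\big(\|h^*\|_2+\Gamma\|\hat v\|_*\big)+\|\hat v\|_*|L\hat z| .
\]
Thus $x=\Gamma\|\hat s\|_2$ satisfies $x^2\lesssim xH'+H'^2$. We conclude that
\begin{equation}\label{eq:balance}
\Gamma\|\hat s\|_2+\Gamma^2\|\hat v\|_*+|L(h^*-\hat h)|\lesssim H' .
\end{equation}

\emph{Step 4: the post-treatment period.}
By \eqref{eq:e3} and \eqref{eq:balance}, $\tau\|\hat h\|_2+R_T(\hat h)\lesssim H'$. The vector $\hat h$ is independent of $G_T$, and $h^*$ is nonrandom. Outside a further event of probability at most $Ce^{-\delta^2}$, we therefore have
\[
G_T(\hat h)\lesssim(\tau+\delta)\|\hat h\|_2\lesssim\delta H',\qquad \|E_Th^*\|\lesssim(\Lambda+\delta)\|h^*\|_2\lesssim\delta H .
\]
Let $H''=(\sqrt\kappa+\delta)H'$. It follows that
\begin{align}
[\mathbf X_T(h^*-\hat h)]_T&\le\sqrt\kappa\,|L(h^*-\hat h)|+\|E_Th^*\|+G_T(\hat h)+R_T(\hat h)\lesssim H'',\label{eq:post1}\\
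\|Y_{1T}-\bar Y_T-\mathbf X_Th^*\|&\le\sqrt\kappa\Imb(\gamma)+2+\|E_Th^*\|\lesssim H''.\label{eq:post2}
\end{align}
By \eqref{eq:post1}, the objective in \eqref{eq:refit} is at most $CH''$ at $h^*$, and hence also at $\tilde h$. Therefore
\[
[\mathbf X_T(\tilde h-h^*)]_T+\Lambda\|\tilde h-h^*\|_2\lesssim H''.
\]
Now \eqref{eq:norming} gives $\|\mathbf X_T(\tilde h-h^*)\|\lesssim H''$. Together with \eqref{eq:post2}, this proves \eqref{eq:main}.

For $\hat\nu^{\mathrm{ins}}$, repeat the argument with $\Lambda_0$ in place of $\Lambda$, and with $\tau=\tau_n$, $G_t=\|E_t\cdot\|$ and $R_t=0$. The inequalities $\tau\le\Lambda_0$ and $\tau\sqrt{n/T_0}\le\Lambda_0^2$ hold by definition. Condition \eqref{eq:norming} is trivial with $\F_t=U^*$, and the bound on $w(Z)$ follows from Lemma \ref{lem:basic}(b). Since $[\,\cdot\,]_T=\|\cdot\|$, the bounds \eqref{eq:post1} and \eqref{eq:post2} give the result without refitting. \qed

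\subsection{Proofs of the Lower Bounds}

We use one elementary fact. Let $s$ be a uniform sign. Given $s$, let $\xi_1,\dots,\xi_m$ be independent signs with means $c_1s,\dots,c_ms$. Pinsker's inequality and the bound of relative entropy by the $\chi^2$ divergence give
\begin{equation}\label{eq:info}
\E\big(\E[s\mid\xi_1,\dots,\xi_m]\big)^2\le2I(s;\xi_1,\dots,\xi_m)\le2\sum_jc_j^2,
\end{equation}
where $I$ denotes mutual information.

\paragraph{Proof of Theorem \ref{thm:lower}.}
Our models use finitely many outcome values, all in the dense subspace $\Y-\Y$. If these values are $y_j-y'_j$ with $y_j,y'_j\in\Y$, adding $\sum_jy'_j$ moves all of them into $\Y$. This common shift is absorbed by the intercept, so we may ignore the constraint. Fix a unit vector $x_0\in\Y-\Y$. Taking all outcomes to be zero except $Y_{1T}=\varepsilon_{1T}=\pm x_0$ forces an error of at least $1$ with probability at least $1/2$. It remains to prove the bounds $c\Lambda A$ and $c\tau_nA$.

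\emph{Construction for (a).}
Write $k=k_*$ and $\theta=\theta_{k}$. Choose $x_1,\dots,x_k\in\Y-\Y$ in the unit ball such that, for independent uniform signs $\omega_j$,
\[
z=\frac1k\sum_{j=1}^k\omega_jx_j\qquad\text{satisfies}\qquad \vartheta:=(\E\|z\|^2)^{1/2}\ge\theta/2 .
\]
Put $a=\theta/4$ and $\eta=1/64$. Use one factor, equal to $x_0$ before treatment and to $\mu_T=(\eta/a)z$ in period $T$.

Call $n_0=\lfloor n/2\rfloor$ of the controls active, and give them loadings $\phi_i=as_i/2$ with independent uniform signs $s_i$. The other controls have zero loadings and zero errors. The treated unit has zero errors and the fixed loading $\phi_1=aA\sqrt{n_0}/8$.

The weights $As_i/(4\sqrt{n_0})$ on the active controls reproduce $\phi_1$ and have norm $A/4$. Spread the remaining weight evenly over the other controls. That part has norm at most $\sqrt{2/n}+A/4\le3A/4$, so the full weight vector has norm at most $A$.

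Given $(s,\omega)$, generate the outcomes of the active controls independently as follows.
\begin{itemize}
\item For $t\le T_0$, let $Y_{it}=\xi_{it}x_0/2$, where $\xi_{it}$ is a sign with mean $as_i$.
\item In period $T$, draw $j(i)$ uniformly from $\{1,\dots,k\}$. Let $Y_{iT}=\xi_{iT}x_{j(i)}/2$, where $\xi_{iT}$ is a sign with conditional mean $\eta s_i\omega_{j(i)}$.
\end{itemize}
The outcomes have the required means, and the errors have norm at most $1$. The model belongs to $\mathcal P_{\mathrm F}(A)$ with $\kappa=1$ whenever $\|z\|\le16\theta$. This fails with probability at most $1/256$.

\emph{The posterior of $\omega$.}
Reveal all $\xi_{it}$ and $j(i)$ to the estimator. Let $\varrho_i=\E[s_i\mid\xi_{i1},\dots,\xi_{iT_0}]$. By \eqref{eq:info}, $\E\varrho_i^2\le\min(1,T_0\theta^2/8)$. Given $\omega$, the pre-treatment data and the indices, the signs $\xi_{iT}$ are independent with means $\eta\varrho_i\omega_{j(i)}$. Hence the $\omega_j$ are independent given the data. By \eqref{eq:info} again, their posterior means $b_j$ satisfy
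\[
\E b_j^2\le2\eta^2\,\frac nk\,\min(1,T_0\theta^2/8)\le2\eta^2 .
\]
The last step is clear if $k=n$. If $k<n$, the maximality of $k$ and Lemma \ref{lem:basic}(a) give $2k\ge k+1>nT_0\theta_{k+1}^2\ge nT_0\theta^2/4$, which suffices.

\emph{The error.}
Given the data, we can generate each $\omega_j$ by setting it to $\operatorname{sign}(b_j)$ with probability $|b_j|$, and to a fresh sign $r_j$ otherwise. Let $\mathcal U$ be the set of indices of the second kind, and let $z_{\mathcal U}=k^{-1}\sum_{j\in\mathcal U}r_jx_j$. Each $j$ lies in $\mathcal U$ with probability at least $1/2$. Jensen's inequality, contraction and (K) give
\[
\E\|z_{\mathcal U}\|\ge\tfrac12\E\|z\|\ge\vartheta/\sqrt8,\qquad \E\|z_{\mathcal U}\|^2\le\vartheta^2 .
\]
By the Paley--Zygmund inequality, $\|z_{\mathcal U}\|\ge\vartheta/\sqrt{32}$ with probability at least $1/32$. Given the data and $\mathcal U$, the vector $z_{\mathcal U}$ is symmetric and $z-z_{\mathcal U}$ is known. Every estimate $\hat z$ therefore has $\|z-\hat z\|\ge\vartheta/\sqrt{32}$ with probability at least $1/64$.

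The target is $Y_{1T}=(\eta A\sqrt{n_0}/8)z$, so on this event the error is at least $cA\sqrt n\,\theta=c\Lambda A$. Since $1/64-1/256>1/100$, some admissible value of $(s,\omega)$ gives (a).

\emph{Part (b).}
Use the same construction with $k=n$ and $\theta=\theta_n$, but set $s_i=1$ and remove the pre-treatment errors. The weights above then have exact fit. Choose $f\in U^*$ with $f(x_0)=1$, and let $B(y)=T_0^{-1}\sum_{t\le T_0}f(y_t)\mu_T$. Assumption \ref{ass:ar} holds, and $\|B\|\le1$ whenever $\|z\|\le16\theta$. We still have $\E b_j^2\le2\eta^2$. The same argument gives the lower bound $cA\sqrt n\,\theta_n=c\tau_nA$. \qed

\paragraph{Proof of Proposition \ref{prp:gap}.}
Take the loadings and the pre-treatment outcomes from the proof of Theorem \ref{thm:lower}(a), now with $a=\frac12n^{-(p-1)/(2p)}$. Let $x_0,x_2,\dots,x_N$ be unit vectors in $L^p$ with disjoint supports. Set $\mu_T=x_0$, $\varepsilon_{1T}=0$, and $\varepsilon_{iT}=r_ix_i$ for $i\ge2$. Every value of $s$ gives a model in $\mathcal P_{\mathrm F}(A)$. The error of a generic estimator is at least
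\[
\max\Big\{\Big|\phi_1-\sum_{i\ge2}\hat\gamma_i\phi_i\Big|,\ \|\hat\gamma\|_p\Big\}.
\]

Given the pre-treatment data, $\hat\gamma$ is fixed, and the $s_i$ are independent with means $\varrho_i$ satisfying $|\varrho_i|\le T_0\operatorname{artanh}(a)\le2T_0a$. By H\"older's inequality, the conditional mean of $\sum\hat\gamma_i\phi_i$ is at most $T_0a^2n^{1-1/p}\|\hat\gamma\|_p=T_0\|\hat\gamma\|_p/4$ in absolute value. Its conditional standard deviation is at most $\|\hat\gamma\|_2/4\le\|\hat\gamma\|_p/4$. By Chebyshev's inequality, $|\sum\hat\gamma_i\phi_i|\le T_0\|\hat\gamma\|_p$ with probability at least $3/4$. On this event, the error is at least $\phi_1/(T_0+1)\ge cAn^{1/(2p)}/T_0$. \qed

\end{document}
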